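\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathcal{R}}

\title{The Exact Minimax Regret of Multi-Armed Bandits\\ with Heavy Tailed Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$-armed bandits whose rewards have $p$-th moment at most $\nu$, where $1<p<2$. The minimax regret of this problem was known only up to its order. We determine it up to a factor $1+o(1)$ under two criteria, in terms of one explicit function $\kappa_p$. For every $K\ge2$, the smallest regret that can be guaranteed with probability $1-\delta$ over $T$ rounds is
$\big((1-\tfrac1K)\kappa_p(\tfrac1K)\nu T\big)^{1/p}\big(K\ln\tfrac1\delta\big)^{1-1/p}$
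as $\delta\to0$ and $T/\ln\frac1\delta\to\infty$. The value is the same for i.i.d.\ rewards and for an adaptive adversary, and a Gumbel perturbation method attains it. Against an adaptive adversary, the minimax expected regret is $\big(\kappa_p(\tfrac1p)\nu T\big)^{1/p}(pK)^{1-1/p}$ as $K$ and $T/K$ grow. Both algorithms use a new family of asymmetric influence functions, which is dual to the least favorable pairs of reward distributions.
\end{abstract}

\section{Introduction}
In a multi-armed bandit (MAB), an agent repeatedly selects one of $K$ actions and sees only the reward of that action. Its regret is the mean reward lost over $T$ rounds relative to the best action. When the rewards have a finite moment only of order $p<2$, much of the mean can be carried by rare and very large observations. The agent must then decide both which action to explore and how far to trust each observation.

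Bubeck et al.\ \cite{bubeck} showed that an expected regret of order $K^{1-1/p}T^{1/p}$ is unavoidable. Lee et al.\ \cite{lee} reached this order up to a factor $\ln K$ by passing the rewards through an influence function and perturbing the resulting estimates. Later work removed that factor \cite{wei,leelim,huang}. These results fix the exponents, but they do not say what the optimal regret is. Quite different estimators and exploration rules share the same exponents, and so do stochastic and adversarial environments. Hence the rates cannot tell us how a large reward should be treated, whether perturbation loses anything, or whether independence of the rewards helps.

In this paper we answer these questions by computing the minimax regret itself. Our contributions are as follows. First, we prove lower bounds for arbitrary policies, with a leading constant given by an explicit function $\kappa_p$ on $(0,1)$. Second, we construct influence functions whose bias is governed by the same function. The constant $b_p$ in the estimator of \cite{lee} corresponds to $\kappa_p(1/2)$ and turns out to determine the exact regret for two actions. For $K$ actions the relevant value is $\kappa_p(1/K)$. Third, we show that a Gumbel perturbation method matches the high-probability lower bound for every $K$, even against an adaptive adversary. The main step is a concavity theorem for $\kappa_p$. Finally, we obtain the exact minimax expected regret against an adaptive adversary when there are many actions. For i.i.d.\ rewards, this locates the minimax expected regret within a factor $2.24$.

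\section{Preliminaries}
\paragraph{Multi-Armed Bandits with Heavy Tailed Rewards}
Fix $p\in(1,2)$ and $\nu>0$, and put $q:=p/(p-1)$. Let $\mathcal A$ be a set of $K\ge2$ actions. In round $t$, each action $a$ has a reward distribution with $\E|X|^p\le\nu$ and mean $r_{t,a}$, so that $|r_{t,a}|\le\nu^{1/p}$. The agent selects $a_t$, possibly at random, and observes a fresh draw $X_t$ from the distribution of $a_t$. The environment is \emph{stochastic} if the distributions are the same in all rounds. It is \emph{adversarial} if they may depend on $t$ and on the past actions and rewards. The agent knows $p,\nu,K$ and $T$. Define
\[
\R_T(b):=\sum_{t=1}^T(r_{t,b}-r_{t,a_t}),\qquad \R_T:=\max_{b\in\mathcal A}\R_T(b).
\]
The minimax regret at confidence $1-\delta$ and the minimax expected regret (pseudo-regret) are
\[
\mathcal V_\delta:=\inf\Big\{x:\ \text{some policy has }\sup_{\rm env}\PP(\R_T>x)\le\delta\Big\},
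\qquad
\mathcal V:=\inf_{\rm policy}\ \sup_{\rm env}\ \max_b\E[\R_T(b)].
\]
A superscript ${\rm sto}$ or ${\rm adv}$ indicates the class of environments. We write $L:=\ln(1/\delta)$. In asymptotic statements, $p$ and $\nu$ are fixed while $(K,T,\delta)$ runs along a sequence. The model of \cite{lee} also requires the means to lie in $[0,1]$. All our lower bounds respect this restriction, so the results hold with or without it.

\paragraph{The Leading Constant}
For $\beta\in(0,1)$ and $\ell>0$, let
\[
d_\beta(\ell):=\frac{\beta\ell+1-\beta-\ell^\beta}{\beta(1-\beta)},\qquad
G_\beta(\ell):=\frac{|\ell-1|^p}{d_\beta(\ell)^{p-1}}\quad(\ell\ne1).
\]
Here $\ell$ stands for a likelihood ratio, and $\E_Q[d_\beta(dP/dQ)]$ is the power divergence of order $\beta$. We define
\begin{equation}\label{eq:kappa}
\kappa_p(\beta):=\sup_{0<\ell_1<1<\ell_2}\frac{(\ell_2-1)G_\beta(\ell_1)+(1-\ell_1)G_\beta(\ell_2)}{\ell_2-\ell_1},
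\end{equation}
and
\[
\Gamma:=\Big(\big(1-\tfrac1K\big)\kappa_p\big(\tfrac1K\big)\nu T\Big)^{1/p}K^{1/q},
\qquad
\Gamma_{\rm E}:=\Big(\kappa_p\big(\tfrac1p\big)\nu T\Big)^{1/p}(pK)^{1/q}.
\]
\begin{lem}\label{lem:kappa}
For all $\beta\in(0,1)$ we have $1\le\kappa_p(\beta)=\kappa_p(1-\beta)\le2$. Moreover, $\kappa_p(1/2)=2^{2-p}p^{p/2}(2-p)^{1-p/2}$.
\end{lem}

\paragraph{Related Work}
For $\nu=1$, the lower bound of \cite{bubeck} is $0.01K^{1-1/p}T^{1/p}$. Upper bounds of the same order are given in \cite{wei,leelim} for stochastic rewards and in \cite{huang} for adversarial rewards. Cheng et al.\ \cite{cheng} give adversarial high-probability bounds up to logarithmic factors. Agrawal et al.\ \cite{agrawal} find the exact coefficient of $\ln T$ on a fixed instance, which is a different question from the worst case. When $\nu$ is unknown, the known-$\nu$ guarantee cannot be retained \cite{genalti24,genalti26}, and for this reason we treat $\nu$ as given. Even for light tails, the results we know of leave a constant factor open. This is so for the $\sqrt{2KT}$ bounds of \cite{ls19,zl19} and for the recent bounds on regret quantiles in \cite{leeoh,bongole}. We are not aware of an earlier exact minimax result for heavy-tailed bandits.

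Several ingredients of our proofs have precedents. Logarithmic influence functions are due to Catoni \cite{catoni}. They were combined with Gumbel perturbations in \cite{cesa} and extended to $p<2$ in \cite{lee}. The duality between estimators and least favorable pairs in convex models goes back to \cite{donoho,jn}. Algorithm~\ref{alg:hp} follows the pattern of Exp3.P \cite{auer}, which adds a bonus to exponential weights. Optimizing the reward estimator along with the sampling distribution is the idea of \cite{exo}. Algorithm~\ref{alg:exp} uses the Tsallis potential of \cite{ab}, with the exponent $1/p$ as in \cite{huang}. It cancels a bias through an increasing learning rate, as in \cite{corral,biasnomore}.

\section{Sharp Lower Bounds for Arbitrary Policies}
We begin with the limits that no policy can pass. The first bound needs only i.i.d.\ rewards.
\begin{thm}\label{thm:lowhp}
If $L\to\infty$ and $KL/T\to0$, then $\mathcal V^{\rm sto}_\delta\ge(1-o(1))\,\Gamma L^{1/q}$.
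\end{thm}
The proof uses two distributions $P$ and $Q$ on three points. Their divergence of order $\beta$ is a small number $D$, and their means differ by about $(\kappa_p(\beta)\nu)^{1/p}D^{1/q}$. One action follows $P$ and the others follow $Q$. With probability more than $\delta$, all actions look like the geometric mixture proportional to $P^{1/K}Q^{1-1/K}$, and the best action receives only about $T/K$ pulls. This is why the order $\beta=1/K$ appears.

\begin{thm}\label{thm:lowexp}
If $K\to\infty$ and $T/K\to\infty$, then
\[
\mathcal V^{\rm adv}\ge(1-o(1))\,\Gamma_{\rm E},\qquad
\mathcal V^{\rm sto}\ge(1-o(1))\,\frac{1-e^{-1}}{\sqrt p}\,\Gamma_{\rm E}.
\]
\end{thm}
For the first inequality, the adversary tracks the posterior distribution $\pi$ of the best action and rescales the pair $(P,Q)$ of each action accordingly. It also lowers the mean of each action by the value of the information that the action reveals, so that all choices of the agent are equally bad. The regret still to come is proportional to $\sum_a\pi_a^{1/p}$, which leads to the order $\beta=1/p$. Both theorems are proved in Appendix~\ref{app:low}.

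\section{Perturbed Exploration with An Asymmetric Influence Function}
We now build algorithms that match Theorem~\ref{thm:lowhp} and the adversarial bound of Theorem~\ref{thm:lowexp}. Both rest on the following inequality.

\begin{thm}\label{thm:infl}
For every $\beta\in(0,1)$ there are $A_\beta,B_\beta\ge0$ with $A_\beta+B_\beta=\kappa_p(\beta)/(pq^{p-1})$ such that
\[
Y^-_\beta(x):=1-(1-\beta)\big(x-A_\beta|x|^p\big),\qquad
Y^+_\beta(x):=1+\beta\big(x+B_\beta|x|^p\big)
\]
are positive and satisfy, for all $x\in\mathbb R$ and $\ell\ge0$,
\begin{equation}\label{eq:infl}
\ell^\beta\le\beta\ell\,Y_\beta^-(x)+(1-\beta)Y_\beta^+(x),
\qquad
Y_\beta^-(x)^{\beta}\,Y_\beta^+(x)^{1-\beta}\ge1 .
\end{equation}
\end{thm}
The proof in Appendix~\ref{app:infl} gives formulas for $A_\beta$ and $B_\beta$. The quantity \eqref{eq:kappa} is the height at $\ell=1$ of the highest chord of $G_\beta$. The endpoints of that chord give the least favorable pair, and its coefficients give $A_\beta$ and $B_\beta$.

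Lee et al.\ \cite{lee} proved $(1-x+b_p|x|^p)(1+x+b_p|x|^p)\ge1$ with $b_p=(2-p)^{1-p/2}(p-1)^{p-1}p^{-p/2}$. After rescaling $x$, this is the case $\beta=1/2$ of \eqref{eq:infl}, and $\kappa_p(1/2)=2^{2-p}pq^{p-1}b_p$. In a bandit problem the two directions of error are not symmetric. Underestimating an action matters when it is the best one, and overestimating it matters when another action is best. We therefore take $\beta$ equal to the probability $w$ with which the action is currently played.

We also smooth the two factors slightly. Fix $\eta\in(0,1/2]$ and put $\bar Y_w:=wY_w^-+(1-w)Y_w^+$. Our influence function is
\[
\psi_w(z):=\ln\frac{y_w^+(z)}{y_w^-(z)},\qquad\text{where}\quad
y^\pm_w(z):=\frac{Y_w^\pm(x)+\eta\bar Y_w(x)}{1+\eta}\quad\text{at }x=\frac{(1+\eta)z}{w}.
\]
Since $\bar Y_w(x)=1+w(1-w)(A_w+B_w)|x|^p$, expanding gives
\begin{equation}\label{eq:y}
y_w^-(z)=1-\tfrac{1-w}{w}z+\tilde A_w|z|^p,\qquad y_w^+(z)=1+z+\tilde B_w|z|^p,
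\end{equation}
with the nonnegative coefficients
\begin{align*}
\tilde A_w&:=(1+\eta)^{p-1}w^{-p}(1-w)\big[A_w+\eta w(A_w+B_w)\big],\\
\tilde B_w&:=(1+\eta)^{p-1}w^{1-p}\big[B_w+\eta(1-w)(A_w+B_w)\big].
\end{align*}
Algorithm~\ref{alg:hp} accumulates the transformed rewards together with a bonus, and follows the leader under a Gumbel perturbation. In round $t$ it selects action $b$ with probability $w_{t,b}$.

\begin{algorithm}[ht]
\caption{Gumbel perturbation with an asymmetric influence function}\label{alg:hp}
\begin{algorithmic}[1]
\REQUIRE $\eta\in(0,1/2]$ and $\lambda>0$
\STATE Set $\zeta\leftarrow2\nu^{1/p}/\lambda$ and $S_{0,b}\leftarrow0$ for all $b$
\FOR{$t=1,\dots,T$}
\STATE $w_{t,b}\leftarrow e^{\eta S_{t-1,b}}/\sum_ae^{\eta S_{t-1,a}}$ for all $b$
\STATE Draw independent standard Gumbel variables $Z_{t,b}$
\STATE Play $a_t=\arg\max_b\{S_{t-1,b}+Z_{t,b}/\eta\}$ and observe $X_t$
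\STATE $s_{t,b}\leftarrow\nu\lambda^{-p}\big(w_{t,b}\tilde A_{w_{t,b}}+\sum_{a\ne b}w_{t,a}\tilde B_{w_{t,a}}\big)$ for all $b$
\STATE $S_{t,b}\leftarrow S_{t-1,b}+\I[a_t=b]\,\psi_{w_{t,b}}(X_t/\lambda)+\ln(1+e^\zeta s_{t,b})$ for all $b$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis at High Confidence}
The average bonus paid in round $t$ is proportional to $\sum_af(w_{t,a})$, where
\[
f(\beta):=\beta^{2-p}(1-\beta)\,\kappa_p(\beta).
\]
The lower bound corresponds to $Kf(1/K)$. The two bounds therefore meet if the uniform distribution maximizes this sum.

\begin{thm}\label{thm:concave}
For every $p\in(1,2)$, the function $f$ is concave on $(0,1)$.
\end{thm}
This is the main technical step. The function $\kappa_p$ is a supremum, so it could in principle have convex kinks. There is also little room for estimates, because $f$ becomes affine as $p\to2$. In Appendix~\ref{app:concave} we write $\kappa_p(\beta)$ as a negative power of a seminorm of a ${\rm Beta}(2-\beta,1+\beta)$ variable. We then compare these variables in the convex order, which treats all $p$ at once.

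\begin{thm}\label{thm:uphp}
Let $K\ge2$, $T\ge1$, $\delta\in(0,1)$ and $\eta\in(0,1/2]$. Put $\Lambda:=\ln(2K/\delta)+\eta^{-1}\ln K$ and $\lambda:=(1+\eta)\Gamma/(q\Lambda^{1/p})$. Then $\zeta\le2q(2\Lambda/T)^{1/p}$, and in every adversarial environment Algorithm~\ref{alg:hp} satisfies, with probability at least $1-\delta$,
\[
\R_T\le e^{\zeta}(1+\eta)\,\Gamma\Lambda^{1/q}+\nu^{1/p}\sqrt{2T\ln(2/\delta)} .
\]
\end{thm}
The proof, in Appendix~\ref{app:up}, has two parts. Inequality \eqref{eq:infl} bounds the total weight on every sample path, however large the rewards are. The form \eqref{eq:y} gives a supermartingale which shows that an action with large regret must have a large weight. The term $\ln K$ is only added to $\ln(1/\delta)$, so it disappears from the leading term at high confidence.

\subsection{Regret Analysis in Expectation}
For the expected regret we use the single order $\beta=1/p$. Write $A,B,Y^\pm$ for $A_{1/p},B_{1/p},Y^\pm_{1/p}$. Define a decreasing sequence of scales by
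\begin{equation}\label{eq:scales}
z_T:=1,\qquad z_{t-1}:=z_t\Big(1+\frac1{pz_t}\Big)^p,\qquad \lambda_t:=\Big(\frac{(A+B)\nu z_t}{q}\Big)^{1/p}.
\end{equation}

\begin{algorithm}[ht]
\caption{Tsallis exploration with an asymmetric influence function}\label{alg:exp}
\begin{algorithmic}[1]
\STATE Set $U_{0,b}\leftarrow0$ for all $b$
\FOR{$t=1,\dots,T$}
\STATE $w_{t,b}\leftarrow\big((q\lambda_t+A\nu\lambda_t^{1-p})/(U_{t-1,b}-u_t)\big)^q$, where $u_t<\min_bU_{t-1,b}$ makes $\sum_bw_{t,b}=1$
\STATE Play $a_t\sim w_t$, observe $X_t$, and set $x_t\leftarrow X_t/(\lambda_tw_{t,a_t}^{1/p})$
\STATE $U_{t,b}\leftarrow q\lambda_tw_{t,b}^{-1/q}\,Y^-(x_t)^{\I[a_t=b]}$ for all $b$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upexp}
For all $K\ge2$ and $T\ge1$, and in every adversarial environment, Algorithm~\ref{alg:exp} satisfies
\[
\max_b\E[\R_T(b)]\le\Big(\kappa_p\big(\tfrac1p\big)\,\nu\,(T+2+\ln T)\Big)^{1/p}(pK)^{1/q}.
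\]
\end{thm}
The proof, also in Appendix~\ref{app:up}, maintains a regret budget for each action. At all times, the budgets cover the regret that the adversary of Theorem~\ref{thm:lowexp} could force from any posterior.

\subsection{The Minimax Regret}
Combining the upper and lower bounds gives our main result, which is summarized in Table~\ref{tbl}.

\begin{cor}\label{cor:main}
Let $1<p<2$.
\begin{enumerate}
\item[(i)] If $L/\ln K\to\infty$ and $KL/T\to0$, then both $\mathcal V_\delta^{\rm sto}$ and $\mathcal V_\delta^{\rm adv}$ equal
\[
(1+o(1))\Big(\big(1-\tfrac1K\big)\kappa_p\big(\tfrac1K\big)\nu T\Big)^{1/p}\Big(K\ln\frac1\delta\Big)^{1-1/p}.
\]
\item[(ii)] If $K\to\infty$ and $T/K\to\infty$, then
\[
\mathcal V^{\rm adv}=(1+o(1))\Big(\kappa_p\big(\tfrac1p\big)\nu T\Big)^{1/p}(pK)^{1-1/p},
\]
and eventually $\mathcal V^{\rm sto}\le\mathcal V^{\rm adv}\le2.24\,\mathcal V^{\rm sto}$.
\end{enumerate}
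\end{cor}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Criterion & Environment & Actions & Minimax regret, up to $1+o(1)$\\
\midrule
Probability $1-\delta$ & stochastic or adversarial & $K=2$ & $\sqrt p\,(2-p)^{1/p-1/2}(\nu T)^{1/p}L^{1/q}$\\
Probability $1-\delta$ & stochastic or adversarial & $\ln K=o(L)$ & $\Gamma L^{1/q}$\\
Expectation & adversarial & $K\to\infty$ & $\Gamma_{\rm E}$\\
Expectation & stochastic & $K\to\infty$ & between $(1-e^{-1})p^{-1/2}\,\Gamma_{\rm E}$ and $\Gamma_{\rm E}$\\
\bottomrule
\end{tabular}
\caption{Minimax regret in the regimes of Corollary~\ref{cor:main}, with $L=\ln(1/\delta)$ and $1/q=1-1/p$.}\label{tbl}
\end{table}

Part (i) covers every fixed $K$, and it covers the common choice $\delta=1/T$ whenever $K=T^{o(1)}$. In this regime, knowing that the rewards are i.i.d.\ does not improve even the leading constant. Likewise, no confidence bound or other exploration rule can improve on a Gumbel perturbation with the influence function $\psi_w$.

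\section{Conclusion}
We have determined the minimax regret of heavy-tailed bandits at high confidence for every number of actions, and in expectation against an adaptive adversary with many actions. One family of inequalities yields both the hardest reward distributions and the estimators that are optimal against them. The exact constant of the expected regret for i.i.d.\ rewards remains open, as does the case in which both $K$ and $\delta$ stay fixed.

\section{Broader Impact}
This work is theoretical and contains no experiments. Its formulas give a benchmark for methods used where rare large outcomes matter. The guarantees concern the worst case and rely on a correct moment bound, so they do not imply that the algorithms are best on easy or misspecified problems.

\appendix
\bigskip
The appendix contains all proofs. We write $\kappa$ for $\kappa_p$, $\gamma:=p-1\in(0,1)$, and $\mu(P)$ for the mean of $P$. The symbol $\E_t$ denotes expectation given the first $t-1$ rounds.

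\section{Properties of the Leading Constant}

\subsection{A Representation by Beta Variables}
Let $S_\beta\sim{\rm Beta}(2-\beta,1+\beta)$. Its density $\rho_\beta(s)$ is proportional to $s^{1-\beta}(1-s)^\beta$ on $(0,1)$. Its moments are $\E S_\beta^j=(2-\beta)_j/(3)_j$, where $(x)_j$ is the rising factorial. For $|\ell-1|<1$, the binomial series gives
\begin{equation}\label{eq:drep}
d_\beta(\ell)=\frac{(\ell-1)^2}2\sum_{j\ge0}\frac{(2-\beta)_j}{(3)_j}(1-\ell)^j
=\frac{(\ell-1)^2}{2}\,\E\Big[\frac1{1+(\ell-1)S_\beta}\Big].
\end{equation}
The first and last expressions are analytic on $(0,\infty)$, so they agree for all $\ell>0$. In particular, on each compact subset of $(0,\infty)$, $d_\beta(\ell)$ lies between two positive multiples of $(\ell-1)^2$, uniformly in $\beta$.

Let $H(Z):=1/\E[1/Z]$ be the harmonic mean of a positive random variable. Substitute $\ell_2=1+1/u$ and $\ell_1=1-1/(1+v)$ with $u,v>0$. By \eqref{eq:drep},
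\[
G_\beta(\ell_2)=\frac{(2H(S_\beta+u))^\gamma}{u},\qquad G_\beta(\ell_1)=\frac{(2H(1+v-S_\beta))^\gamma}{1+v}.
\]
Their weights in \eqref{eq:kappa} are $u/(1+u+v)$ and $(1+v)/(1+u+v)$. Hence
\begin{equation}\label{eq:krep}
\kappa(\beta)=\sup_{u,v>0}\ 2^\gamma\,\frac{H(S_\beta+u)^\gamma+H(1+v-S_\beta)^\gamma}{1+u+v}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
The symmetry holds because $1-S_\beta$ has the law of $S_{1-\beta}$. Taking $u=v=1/2$ gives $\kappa\ge1$. A harmonic mean is at most the arithmetic mean, so the two harmonic means sum to at most $1+u+v$. By concavity of $x^\gamma$,
\begin{equation}\label{eq:kup}
\text{the objective in \eqref{eq:krep} is at most }2(1+u+v)^{\gamma-1}\le2 .
\end{equation}
For $\beta=1/2$ the two harmonic means are the same function of $u$ and of $v$. Writing the denominator as $(\frac12+u)+(\frac12+v)$, we see that it suffices to take $u=v$. Put $z:=(\sqrt{\ell_2}+1)/(\sqrt{\ell_2}-1)>1$. Since $d_{1/2}(\ell)=2(\sqrt\ell-1)^2$, we get $2H(S_{1/2}+u)=z/2$ and $\frac12+u=(z+1/z)/4$. So $\kappa(1/2)=2^{3-p}\sup_{z>1}z^p/(1+z^2)$. The supremum is attained at $z^2=p/(2-p)$, which gives the stated value.
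\end{proof}

\subsection{Concavity}\label{app:concave}
Write $Z\preceq Z'$ for the convex order, which means that $\E\phi(Z)\le\E\phi(Z')$ for all convex $\phi$. We use the following standard criterion \cite[Theorem 3.A.5]{ss}. If $Z$ and $Z'$ have equal means and quantile functions $F^{-1}$ and $F'^{-1}$, then $Z\preceq Z'$ if and only if $\int_\tau^1F^{-1}\le\int_\tau^1F'^{-1}$ for all $\tau\in(0,1)$.

For a bounded nonconstant random variable $Z$, define
\[
N(Z):=\Big(\sup_{x<\operatorname{ess\,inf}Z,\ y>\operatorname{ess\,sup}Z}\frac{H(Z-x)^\gamma+H(y-Z)^\gamma}{y-x}\Big)^{-1/(1-\gamma)} .
\]
The argument for \eqref{eq:kup} shows that $0<N(Z)<\infty$. Put $\sigma(\beta):=N(S_\beta)$. By \eqref{eq:krep},
\begin{equation}\label{eq:ksigma}
\kappa(\beta)=2^\gamma\sigma(\beta)^{-(1-\gamma)}.
\end{equation}

\begin{lem}\label{lem:norm}
On bounded nonconstant random variables, $N$ has the following properties.
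\begin{enumerate}
\item[(a)] $N(kZ+c)=kN(Z)$ for $k>0$ and $c\in\mathbb R$.
\item[(b)] If $Z\preceq Z'$, then $N(Z)\le N(Z')$.
\item[(c)] $N(Z+Z')\le N(Z)+N(Z')$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) follows from the homogeneity of $H$. In (b), $Z$ lies almost surely between the essential bounds of $Z'$, so every pair $(x,y)$ admissible for $Z'$ is admissible for $Z$. Convexity of the reciprocal gives $H(Z-x)\ge H(Z'-x)$ and $H(y-Z)\ge H(y-Z')$.

For (c), the Cauchy--Schwarz inequality gives $H(Z)=\min\{\E[V^2Z]:\E V=1\}$, so $H$ is concave. Now $N(Z)<1$ holds exactly when $H(Z-x)^\gamma+H(y-Z)^\gamma-(y-x)>0$ for some admissible $(x,y)$. This expression is jointly concave in $(Z,x,y)$. Hence the condition $N<1$ is preserved by convex combinations. Apply this to $Z/n$ and $Z'/n'$, with $n>N(Z)$ and $n'>N(Z')$, to get $N(Z+Z')<n+n'$.
\end{proof}

Let $F_\beta$ be the distribution function of $S_\beta$. For $\tau\in(0,1)$ put
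\[
c_\tau(\beta):=\int_\tau^1\big(F_\beta^{-1}(s)-\E S_\beta\big)\,ds .
\]

\begin{lem}\label{lem:first}
Let $\phi$ be $\sigma$ or any $c_\tau$. Then $\phi(\beta)/(2-\beta)$ is nondecreasing and $\phi(\beta)/(1+\beta)$ is nonincreasing. In particular, $\sigma$ is continuous.
\end{lem}
\begin{proof}
Let $\beta<\beta'$. By the product rule for beta variables, $S_{\beta'}$ has the law of $VS_\beta$, where $V\sim{\rm Beta}(2-\beta',\beta'-\beta)$ is independent of $S_\beta$. Since $\E V=(2-\beta')/(2-\beta)$, Jensen's inequality gives $S_\beta/(2-\beta)\preceq S_{\beta'}/(2-\beta')$. Applying this to $1-\beta'<1-\beta$ and changing signs gives $(S_{\beta'}-1)/(1+\beta')\preceq(S_\beta-1)/(1+\beta)$. The claims follow from Lemma~\ref{lem:norm} and the quantile criterion.
\end{proof}

\begin{lem}\label{lem:second}
For all $\tau,\beta\in(0,1)$, we have $c_\tau''(\beta)\ge-4c_\tau(\beta)$.
\end{lem}
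\begin{proof}
Let $x=x(\beta):=F_\beta^{-1}(\tau)$, which is smooth in $\beta$. We have $\E S_\beta=(2-\beta)/3$ and $\frac{d}{ds}[s(1-s)\rho_\beta(s)]=-3(s-\E S_\beta)\rho_\beta(s)$. Therefore
\begin{equation}\label{eq:cformula}
c_\tau(\beta)=\tfrac13x(1-x)\rho_\beta(x).
\end{equation}
Next let $J(\beta,y):=\E(S_\beta-y)_++(1-\tau)y$. Then $c_\tau(\beta)-J(\beta,x(\beta))$ is affine in $\beta$, and $\partial_yJ=F_\beta(y)-\tau$ vanishes at $y=x(\beta)$. Differentiating twice, and using $x'(\beta)=-\partial_\beta F_\beta(x)/\rho_\beta(x)$, we obtain
\begin{equation}\label{eq:c2}
c_\tau''(\beta)=\int_0^1(s-x)_+\,\partial_\beta^2\rho_\beta(s)\,ds-\frac{(\partial_\beta F_\beta(x))^2}{\rho_\beta(x)} .
\end{equation}
Put $\theta(s):=\ln\frac s{1-s}$, and let $\bar\theta$ and $v$ be the mean and variance of $\theta(S_\beta)$. Then $\partial_\beta\rho_\beta=-(\theta-\bar\theta)\rho_\beta$ and $\partial^2_\beta\rho_\beta=((\theta-\bar\theta)^2-v)\rho_\beta$.

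We first show that the integral in \eqref{eq:c2} is nonnegative. The function $\partial_\beta^2\rho_\beta$ is negative on an interval $(s_1,s_2)$ and nonnegative outside it. It integrates to zero against $1$ and against $s$, because $\E S_\beta$ is affine in $\beta$. We may therefore subtract from $(s-x)_+$ the affine function that agrees with it at $s_1$ and $s_2$. By convexity, the difference is nonpositive on $(s_1,s_2)$ and nonnegative outside. The new integrand is thus nonnegative.

For the second term, recall that two nondecreasing functions of $S_\beta$ have nonnegative covariance. Thus $\partial_\beta F_\beta(x)={\rm Cov}(\I[S_\beta>x],\theta(S_\beta))\ge0$. Define
\[
\chi:=(\tfrac12+\beta)e^{\theta/2}-(\tfrac32-\beta)e^{-\theta/2}.
\]
Direct differentiation gives $\frac d{ds}\big[\sqrt{s(1-s)}\,\rho_\beta(s)\big]=-\chi(s)\rho_\beta(s)$. Hence $\E\chi(S_\beta)=0$ and
\[
{\rm Cov}(\I[S_\beta>x],\chi(S_\beta))=\sqrt{x(1-x)}\,\rho_\beta(x).
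\]
By the AM--GM inequality, $d\chi/d\theta\ge\sqrt{(\frac12+\beta)(\frac32-\beta)}\ge\sqrt3/2$. So $\chi-\frac{\sqrt3}2\theta$ is nondecreasing, and
\[
0\le\tfrac{\sqrt3}2\,\partial_\beta F_\beta(x)\le\sqrt{x(1-x)}\,\rho_\beta(x).
\]
The fraction in \eqref{eq:c2} is therefore at most $\frac43x(1-x)\rho_\beta(x)$, which equals $4c_\tau(\beta)$ by \eqref{eq:cformula}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
Fix $\alpha\in(0,1)$ and let $h\downarrow0$. By Lemmas~\ref{lem:first} and~\ref{lem:second},
\[
c_\tau(\alpha+h)+c_\tau(\alpha-h)-2c_\tau(\alpha)=\int_{-h}^h(h-|s|)\,c_\tau''(\alpha+s)\,ds\ge-\big(4h^2+O(h^3)\big)c_\tau(\alpha),
\]
where the $O(h^3)$ term does not depend on $\tau$. Let $U$ be uniform on $(0,1)$. The variable $F_{\alpha+h}^{-1}(U)+F_{\alpha-h}^{-1}(U)$ has quantile function $F_{\alpha+h}^{-1}+F_{\alpha-h}^{-1}$. After centering, it therefore dominates $(2-4h^2-O(h^3))(S_\alpha-\E S_\alpha)$ in the convex order. Lemma~\ref{lem:norm} gives
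\begin{equation}\label{eq:semi}
\sigma(\alpha+h)+\sigma(\alpha-h)\ge\big(2-4h^2-O(h^3)\big)\sigma(\alpha).
\end{equation}

Put $g(\beta):=\beta(1-\beta)$. We claim that $g/\sigma$ is concave. Otherwise this continuous function dips below one of its chords. Lowering the chord, we find an affine function $l$ and an interior point $\alpha$ such that $l\le g/\sigma$ near $\alpha$, with equality at $\alpha$. Near $\alpha$, the function $\varphi:=g/l$ is then smooth and positive, with $\varphi\ge\sigma$ and $\varphi(\alpha)=\sigma(\alpha)$. By Lemma~\ref{lem:first} and \eqref{eq:semi},
\[
k:=\frac{\varphi'(\alpha)}{\varphi(\alpha)}\in\Big[-\frac1{2-\alpha},\frac1{1+\alpha}\Big],\qquad \frac{\varphi''(\alpha)}{\varphi(\alpha)}\ge-4 .
\]
Since $g/\varphi$ is affine and $4g\le1$, at the point $\alpha$ we have
\[
0=\varphi\cdot(g/\varphi)''=-2-2g'k+2gk^2-g\varphi''/\varphi\le(-2-2g'k+2gk^2)+1 .
\]
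The expression in parentheses is convex in $k$. At the two endpoints of the interval it equals $-4/(2-\alpha)^2$ and $-4/(1+\alpha)^2$. Both values are less than $-1$, which is a contradiction. So $g/\sigma$ is concave.

By \eqref{eq:ksigma}, $f(\beta)=2^\gamma(1-\beta)^\gamma\big(g(\beta)/\sigma(\beta)\big)^{1-\gamma}$. A weighted geometric mean of positive concave functions is concave, and the theorem follows.
\end{proof}

\section{Regret Lower Bounds}\label{app:low}

\subsection{Least Favorable Pairs}
\begin{lem}\label{lem:pair}
Fix $\epsilon\in(0,1/10)$. There are $C,D_0,z_0>0$, depending only on $p,\nu,\epsilon$, with the following property. For every $\beta\in(0,1)$ and $D\in(0,D_0]$, there are distributions $P$ and $Q$ on the same three points, with $\ell:=dP/dQ$, such that:
\begin{enumerate}
\item[(a)] $\mu(P)-\mu(Q)=(1-\epsilon)(\kappa(\beta)\nu)^{1/p}D^{1/q}$, and $|\mu(P)|,|\mu(Q)|\le CD^{1/q}$;
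\item[(b)] $\E_Qd_\beta(\ell)\le D$ and $|\ln\ell|\le C$;
\item[(c)] every translate of $P$ or $Q$ by at most $z_0$ has $p$-th moment at most $\nu$.
\end{enumerate}
\end{lem}
\begin{proof}
Choose $(u,v)$ at which the objective in \eqref{eq:krep} is at least $(1-\epsilon/4)\kappa(\beta)$. By \eqref{eq:kup} and $\kappa\ge1$, the sum $u+v$ is bounded in terms of $p$. Now add $\epsilon/8$ to both $u$ and $v$. The numerator increases and the denominator grows by a factor at most $1+\epsilon/4$. We obtain a pair $(\ell_1,\ell_2)$ whose value in \eqref{eq:kappa} is some $\kappa'\ge(1-\epsilon/2)\kappa(\beta)$. This pair lies in a compact subset of $(0,1)\times(1,\infty)$ that does not depend on $\beta$.

Let $\omega_1,\omega_2$ be the weights in \eqref{eq:kappa}, so that $\sum_i\omega_i=\sum_i\omega_i\ell_i=1$ and $\sum_i\omega_iG_\beta(\ell_i)=\kappa'$. Put
\[
D':=(1-\epsilon/2)D,\qquad k:=\Big(\frac{\kappa'\nu}{D'}\Big)^{1/p},\qquad x_i:=\frac{k\,d_\beta(\ell_i)}{\ell_i-1},\qquad m_i:=\frac{\omega_i\nu}{|x_i|^p}.
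\]
Then $m_i=O(D)$ and $m_i|x_i|=O(D^{1/q})$, uniformly in $\beta$. Let $Q$ put mass $m_i$ at $x_i$, let $P$ put mass $\ell_im_i$ at $x_i$, and put the remaining mass of each at $0$. Both have $p$-th moment exactly $\nu$. Also
\[
\sum_im_id_\beta(\ell_i)=\frac{\nu\kappa'}{k^p}=D',\qquad
\mu(P)-\mu(Q)=kD'\ge(1-\epsilon/2)(\kappa(\beta)\nu)^{1/p}D^{1/q}.
\]
The likelihood ratio at $0$ is $1+O(D)$, so this point adds $O(D^2)$ to the divergence. This proves (b) for small $D_0$. Finally, multiply the rewards by the factor that gives equality in (a). This factor is at most $(1-\epsilon)/(1-\epsilon/2)<1$, so Minkowski's inequality gives (c).
\end{proof}

By the definition of $d_\beta$ and by \eqref{eq:drep}, part (b) implies
\begin{equation}\label{eq:pairfacts}
\E_Q\ell^\beta\ge1-\beta(1-\beta)D,\qquad \E_Q(\ell-1)^2=O(D),\qquad\E_Q(\ln\ell)^2=O(D).
\end{equation}
In the next two proofs, $\epsilon$ is fixed and is sent to $0$ at the end. Implied constants may depend on $p,\nu,\epsilon$.

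\subsection{Lower Bound at High Confidence}
\begin{proof}[Proof of Theorem~\ref{thm:lowhp}]
Take the pair of Lemma~\ref{lem:pair} with $\beta=1/K$ and $D=(1-4\epsilon)L/(T\beta(1-\beta))$. Note that $D\le2KL/T\to0$. Let $\Delta:=\mu(P)-\mu(Q)$ and $\Psi(s):=-\ln\E_Q\ell^s$. The function $\Psi$ is concave and $\Psi(0)=0$.

We may assume that $\Psi'(\beta)\ge0$. Indeed, suppose that $\Psi'(\beta)<0$. Since $1-\beta\ge\beta$, we then have $\Psi(1-\beta)\le\Psi(\beta)$ and $\Psi'(1-\beta)<0$. Replace $(P,Q)$ by the reflections of $(Q,P)$ about the origin. This replaces $\Psi(s)$ by $\Psi(1-s)$, preserves (a)--(c), and makes the derivative at $\beta$ positive. Thus, by concavity and \eqref{eq:pairfacts},
\begin{equation}\label{eq:Psi}
0\le\beta\Psi'(\beta)\le\Psi(\beta)\le(1+o(1))(1-4\epsilon)L/T .
\end{equation}
Translate both distributions by $CD^{1/q}$, so that their means lie in $[0,1]$.

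Put $\xi:=\ln\ell$ and define $M$ by $dM/dQ=e^{\beta\xi+\Psi(\beta)}$. Then $\E_M\xi=-\Psi'(\beta)$. Since $dM/dQ$ is bounded, $\E_M\xi^2=O(D)$.

Fix a policy, and let $\PP_M$ be the law of the history when all actions follow $M$. Let $n_b$ be the number of pulls of $b$, and choose $b$ with $\E_Mn_b\le\beta T$. Let $\PP_b$ be the law of the history when $b$ follows $P$ and all other actions follow $Q$. Then
\[
\ln\frac{d\PP_M}{d\PP_b}=\sum_{t=1}^T\Big(\Psi(\beta)+(\beta-\I[a_t=b])\xi(X_t)\Big)
=T\Psi(\beta)+(n_b-\beta T)\Psi'(\beta)+Z,
\]
where $Z:=\sum_t(\beta-\I[a_t=b])(\xi(X_t)-\E_M\xi)$. Under $\PP_M$, $Z$ is a sum of martingale differences, so
\[
\E_MZ^2\le(\beta^2T+\E_Mn_b)\,O(D)=O(L).
\]
Let $E:=\{n_b\le(1+\epsilon)\beta T,\ Z\le\epsilon L\}$. The Markov and Chebyshev inequalities give $\PP_M(E)\ge\frac\epsilon{1+\epsilon}-O(1/L)$, which is eventually at least $\epsilon/2$. On $E$, \eqref{eq:Psi} bounds the log-likelihood ratio by $(1+\epsilon)T\Psi(\beta)+\epsilon L$, which is eventually at most $(1-\epsilon)L$. Hence, eventually,
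\[
\PP_b(E)\ge\tfrac\epsilon2e^{-(1-\epsilon)L}>\delta .
\]
On $E$, the regret in the environment $\PP_b$ is
\[
\Delta(T-n_b)\ge(1-\epsilon)(1-\beta)T\Delta=(1-\epsilon)^2(1-4\epsilon)^{1/q}\,\Gamma L^{1/q}.\qedhere
\]
\end{proof}

\subsection{Lower Bounds in Expectation}
\begin{proof}[Proof of Theorem~\ref{thm:lowexp}]
\emph{Adversarial environments.} Put $c:=(1-\epsilon)(\kappa(1/p)\nu)^{1/p}p^{1/q}$ and $\tau_t:=(1+\epsilon)T-t$. Draw $b^\star$ uniformly from $\mathcal A$. In each round we assign to every action $a$ a pair $(P_a,Q_a)$ that depends only on the history. The action follows $P_a$ if $a=b^\star$ and $Q_a$ otherwise. For each value of $b^\star$ this is an adversarial environment, so it suffices to bound $\E[\R_T(b^\star)]$ from below. Let $\pi_t$ be the posterior distribution of $b^\star$ after $t$ rounds, and define
\[
\Phi_t:=c\,\tau_t^{1/p}\sum_a\pi_{t,a}^{1/p}.
\]

Consider round $t$, and write $\pi=\pi_{t-1}$ and $\tau=\tau_t$. Call $a$ \emph{active} if $\epsilon\le K\pi_a\le1/\epsilon$. An active action receives the pair of Lemma~\ref{lem:pair} with $\beta=1/p$ and $D_a=p/(\tau\pi_a)$. Here $D_a\le pK/(\epsilon^2T)\to0$, and the gap of the pair is $\Delta_a=c(\tau\pi_a)^{-1/q}$. For an inactive action, $P_a=Q_a$ is the point mass at $0$ and $\Delta_a=0$. Let $M_a:=\pi_aP_a+(1-\pi_a)Q_a$, and let
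\[
I_a:=c\,\tau^{1/p}\sum_i\pi_i^{1/p}-\E_t[\Phi_t\mid a_t=a].
\]
By Jensen's inequality $I_a\ge0$, and $I_a=0$ if $a$ is inactive.

Suppose that an active action $a$ is played. Its reward has law $M_a$. The weight $\pi_a$ is multiplied by $dP_a/dM_a$, and every other weight by $dQ_a/dM_a$. Concavity of $x^{1/q}$ and \eqref{eq:pairfacts} give
\[
\E_{M_a}\Big(\frac{dP_a}{dM_a}\Big)^{1/p}=\sum_xP_a(x)^{1/p}M_a(x)^{1/q}\ge\pi_a+(1-\pi_a)\E_{Q_a}\ell^{1/p}\ge1-\frac{D_a}{pq}.
\]
Taylor's formula and \eqref{eq:pairfacts} give
\[
\E_{M_a}\Big(\frac{dQ_a}{dM_a}\Big)^{1/p}=\E_{Q_a}\big(1+\pi_a(\ell-1)\big)^{1/q}\ge1-O(\pi_a^2D_a).
\]
Since $\sum_i\pi_i^{1/p}\le K^{1/q}$ and $\pi_a=O(1/K)$, it follows that
\begin{equation}\label{eq:info}
I_a\le c\,\tau^{1/p}\Big(\frac{\pi_a^{1/p}D_a}{pq}+O(K^{1/q}\pi_a^2D_a)\Big)=\Big(\frac1q+O(1/K)\Big)\Delta_a .
\end{equation}

Let $z:=\min(z_0,1)/2$. We complete the construction by translating each pair so that $\mu(M_a)=z-I_a$. Translation does not change $I_a$. All translations and all resulting means are $z+o(1)$. So the moment bound holds and the means lie in $[0,1]$.

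Given the history, $a_t$ is independent of $b^\star$. Since $\mu(P_i)=\mu(M_i)+(1-\pi_i)\Delta_i$,
\[
\E_t[r_{t,b^\star}-r_{t,a}\mid a_t=a]=\sum_i\pi_i\mu(P_i)-\mu(M_a)=\sum_i\pi_i\big((1-\pi_i)\Delta_i-I_i\big)+I_a .
\]
When we add $\Phi_t$, the last term $I_a$ cancels. Using \eqref{eq:info} and $\tau_{t-1}^{1/p}-\tau^{1/p}\le\tau^{-1/q}/p$, we get
\[
\E_t[r_{t,b^\star}-r_{t,a_t}+\Phi_t-\Phi_{t-1}]\ge\frac cp\tau^{-1/q}\Big((1-O(1/K))\sum_{i\ \rm active}\pi_i^{1/p}-\sum_i\pi_i^{1/p}\Big).
\]
The actions with $K\pi_i<\epsilon$ contribute at most $\epsilon^{1/p}K^{1/q}$ to the last sum. Those with $K\pi_i>1/\epsilon$ contribute at most $\epsilon^{1/q}K^{1/q}$, because $\pi_i^{1/p}\le\pi_i(\epsilon K)^{1/q}$ for them. Once $\epsilon T\ge1$, we have $\sum_t\tau_t^{-1/q}/p\le T^{1/p}$. Also $\Phi_0\ge cT^{1/p}K^{1/q}$ and $\Phi_T\le c(\epsilon T)^{1/p}K^{1/q}$. Summing over $t$ gives
\[
\E[\R_T(b^\star)]\ge cT^{1/p}K^{1/q}\big(1-2\epsilon^{1/p}-\epsilon^{1/q}-O(1/K)\big).
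\]
As $cT^{1/p}K^{1/q}=(1-\epsilon)\Gamma_{\rm E}$, the first claim follows.

\emph{Stochastic environments.} Take the pair of Lemma~\ref{lem:pair} with $\beta=1/K$ and $D=K/T$. Translate it by $CD^{1/q}$, and let $\Delta$ be its gap. We have $d_\beta''(\ell)=\ell^{\beta-2}\ge e^{-C/K}\ell^{-2}$ whenever $|\ln\ell|\le C$. Hence
\[
{\rm KL}(Q\|P)=\E_Q[\ell-1-\ln\ell]\le e^{C/K}D .
\]
Let $b^\star$ be uniform, and compare two joint laws of $b^\star$ and the history up to $a_t$. In the first, all actions follow $Q$. In the second, $b^\star$ follows $P$ instead. By the chain rule, the divergence of the first law from the second is $(t-1){\rm KL}(Q\|P)/K\le e^{C/K}t/T$. The event $\{a_t\ne b^\star\}$ has probability $1-1/K$ under the first law. If $y_t$ is its probability under the second, the data-processing inequality gives
\[
(1-1/K)\ln(1/y_t)\le e^{C/K}t/T+O(K^{-1}\ln K).
\]
So $y_t\ge(1-o(1))e^{-t/T}$ uniformly in $t$. The expected regret $\Delta\sum_ty_t$ is therefore at least
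\[
(1-o(1))(1-e^{-1})(1-\epsilon)\big(\kappa(1/K)\nu T\big)^{1/p}K^{1/q}.
\]
For $K\ge q$, Lemma~\ref{lem:first}, \eqref{eq:ksigma} and the symmetry of $\kappa$ give
\[
\kappa(1/K)\ge\big(1-\tfrac1{2q}\big)^{2-p}\kappa(1/q)\ge p^{-(2-p)/2}\kappa(1/p),
\]
where we used $1-\frac1{2q}\ge(1-\frac1q)^{1/2}$. The second claim follows because $\frac{2-p}{2p}+\frac1q=\frac12$.
\end{proof}

\section{The Asymmetric Influence Function}\label{app:infl}
\begin{proof}[Proof of Theorem~\ref{thm:infl}]
By \eqref{eq:kappa}, for all $0<\ell_1<1<\ell_2$,
\[
\frac{G_\beta(\ell_2)-\kappa(\beta)}{\ell_2-1}\le\frac{\kappa(\beta)-G_\beta(\ell_1)}{1-\ell_1}.
\]
Let $k_\beta$ be the supremum of the left side over $\ell_2>1$. It is finite, and $G_\beta(\ell)\le\kappa(\beta)+k_\beta(\ell-1)$ for all positive $\ell\ne1$. Define
\[
A_\beta:=\frac{k_\beta}{pq^{p-1}},\qquad B_\beta:=\frac{\kappa(\beta)-k_\beta}{pq^{p-1}} .
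\]
Both are nonnegative, because $A_\beta\ell+B_\beta>0$ on $(0,\infty)$. For $\ell\ne1$, Young's inequality gives
\[
x(\ell-1)\le(qd_\beta(\ell))^{1/q}\cdot\frac{|x|\,|\ell-1|}{(qd_\beta(\ell))^{1/q}}\le d_\beta(\ell)+\frac{|x|^pG_\beta(\ell)}{pq^{p-1}}\le d_\beta(\ell)+|x|^p(A_\beta\ell+B_\beta).
\]
Multiplying by $\beta(1-\beta)$ and rearranging gives the first inequality in \eqref{eq:infl}. It extends to $\ell\in\{0,1\}$ by continuity. It would fail for large $\ell$ if $Y^-_\beta(x)\le0$, and for small $\ell>0$ if $Y^+_\beta(x)\le0$. So both factors are positive. Taking $\ell=Y_\beta^+(x)/Y_\beta^-(x)$ gives the second inequality.
\end{proof}

The smoothing turns the bound on the geometric mean into a bound on a negative moment.

\begin{lem}\label{lem:smooth}
For all $w\in(0,1)$ and $z\in\mathbb R$, we have $w\,y_w^-(z)^{-2\eta}+(1-w)\,y_w^+(z)^{-2\eta}\le1$.
\end{lem}
\begin{proof}
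Let $\phi(v):=\big(\frac{v+\eta}{1+\eta}\big)^{-2\eta}$ for $v>0$. The AM--GM inequality gives $\frac{v+\eta}{1+\eta}\ge v^{1/(1+\eta)}$, so
\[
\phi''(v)=\frac{2\eta(1+2\eta)}{(1+\eta)^2}\Big(\frac{v+\eta}{1+\eta}\Big)^{-2-2\eta}\le\frac{2\eta}{v^2}.
\]
Integrating twice from $1$ gives $\phi(v)\le1+\phi'(1)(v-1)+2\eta(v-1-\ln v)$.

Let $V$ equal $Y_w^-/\bar Y_w$ with probability $w$ and $Y_w^+/\bar Y_w$ otherwise. Then $\E V=1$, and $\E\ln V\ge-\ln\bar Y_w$ by \eqref{eq:infl}. Hence $\E\phi(V)\le1+2\eta\ln\bar Y_w\le\bar Y_w^{2\eta}$. The quantity to be bounded is $\bar Y_w^{-2\eta}\,\E\phi(V)$.
\end{proof}

\section{Regret Upper Bounds}\label{app:up}
In this section, $g_{t,b}:=r_{t,b}-\sum_aw_{t,a}r_{t,a}$, where $w_t$ is the sampling distribution of the algorithm under study.

\begin{proof}[Proof of Theorem~\ref{thm:uphp}]
By Lemma~\ref{lem:kappa}, $\Gamma^p\ge\nu T/2$, which gives the bound on $\zeta$.

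Let $y_{t,b}:=y^-_{w_{t,a_t}}(X_t/\lambda)$ if $b=a_t$, and $y_{t,b}:=y^+_{w_{t,a_t}}(X_t/\lambda)$ otherwise. Define
\[
W_{t,b}:=\prod_{k=1}^t\Big(\frac{1+e^\zeta s_{k,b}}{y_{k,b}}\Big)^\eta .
\]
The difference $\ln W_{t,b}-\eta S_{t,b}$ does not depend on $b$. So $w_t$ is proportional to $W_{t-1}$.

\emph{The total weight.} The definitions of $\tilde A_w$ and $\tilde B_w$ give
\[
w\big(w\tilde A_w+(1-w)\tilde B_w\big)=\frac{(1+\eta)^pf(w)}{pq^{p-1}}.
\]
Also $\Gamma^p=\nu TKf(1/K)$. By Theorem~\ref{thm:concave} and the choice of $\lambda$,
\[
\sum_bw_{t,b}s_{t,b}=\frac{(1+\eta)^p\nu}{pq^{p-1}\lambda^p}\sum_af(w_{t,a})\le\frac{(1+\eta)^p\Gamma^p}{pq^{p-1}\lambda^pT}=\frac{q\Lambda}{pT}.
\]
By the Cauchy--Schwarz inequality, Lemma~\ref{lem:smooth}, and Jensen's inequality with $2\eta\le1$,
\[
\frac{\sum_bW_{t,b}}{\sum_bW_{t-1,b}}\le\Big(\sum_bw_{t,b}\,y_{t,b}^{-2\eta}\Big)^{1/2}\Big(\sum_bw_{t,b}(1+e^\zeta s_{t,b})^{2\eta}\Big)^{1/2}\le\Big(1+\frac{e^\zeta q\Lambda}{pT}\Big)^\eta .
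\]
Consequently, on every sample path and for every $b$,
\begin{equation}\label{eq:weight}
\eta^{-1}\ln W_{T,b}\le\eta^{-1}\ln K+e^\zeta q\Lambda/p .
\end{equation}

\emph{The weight of one action.} By \eqref{eq:y} and the moment bound,
\[
\E_t[y_{t,b}]\le1-\frac{(1-w_{t,b})r_{t,b}}\lambda+\sum_{a\ne b}\frac{w_{t,a}r_{t,a}}\lambda+s_{t,b}
=1-\frac{g_{t,b}}\lambda+s_{t,b}\le e^{-g_{t,b}/\lambda}(1+e^\zeta s_{t,b}).
\]
The last step uses $g_{t,b}/\lambda\le\zeta$. Both $g_{t,b}$ and $s_{t,b}$ are determined by the first $t-1$ rounds. Thus $\exp\big(\sum_{k\le t}g_{k,b}/\lambda\big)W_{t,b}^{-1/\eta}$ is a nonnegative supermartingale that starts at $1$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ its final value is at most $2K/\delta$ for every $b$. On this event, \eqref{eq:weight} gives
\[
\max_b\sum_tg_{t,b}\le\lambda\Lambda\big(1+e^\zeta q/p\big)\le e^\zeta q\lambda\Lambda=e^\zeta(1+\eta)\Gamma\Lambda^{1/q},
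\]
where we used $1+q/p=q$.

Finally, $\R_T(b)-\sum_tg_{t,b}=\sum_t\big(\sum_aw_{t,a}r_{t,a}-r_{t,a_t}\big)$ does not depend on $b$. It is a sum of martingale differences, each with conditional range at most $2\nu^{1/p}$. By the Azuma--Hoeffding inequality, it exceeds $\nu^{1/p}\sqrt{2T\ln(2/\delta)}$ with probability at most $\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upexp}]
The number $u_t$ exists and is unique, since $\sum_bw_{t,b}$ increases continuously from $0$ to $\infty$ as $u_t$ increases to $\min_bU_{t-1,b}$. By \eqref{eq:scales},
\begin{equation}\label{eq:rec}
pq\lambda_{t-1}=pq\lambda_t+(A+B)\nu\lambda_t^{1-p}.
\end{equation}
Let $Y^\pm_{t,a}:=Y^\pm(x_t)$ if $a=a_t$, and $Y^\pm_{t,a}:=1$ otherwise. Define the positive budgets
\[
V_{0,b}:=pq\lambda_0K^{1/q},\qquad V_{t,b}:=U_{t,b}+p\lambda_t\sum_aw_{t,a}^{1/p}Y^+_{t,a}\quad(t\ge1).
\]
We claim that for every $t\ge0$ and every probability vector $v$,
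\begin{equation}\label{eq:inv}
\sum_bv_bV_{t,b}\ge pq\lambda_t\sum_bv_b^{1/p}.
\end{equation}
For $t=0$ this holds because $\sum_bv_b^{1/p}\le K^{1/q}$. For $t\ge1$ we have $\ell^{1/p}\le\ell Y^-_{t,b}/p+Y^+_{t,b}/q$ by \eqref{eq:infl}, applied at $x=x_t$ if $b=a_t$ and at $x=0$ otherwise. Take $\ell=v_b/w_{t,b}$, multiply by $pq\lambda_tw_{t,b}^{1/p}$, and sum over $b$. This proves \eqref{eq:inv}.

Write $\Sigma_t:=\sum_aw_{t,a}^{1/p}$. The definitions of $Y^\pm$ and $x_t$, together with the moment bound, give
\begin{align*}
\E_t[U_{t,b}]&\le(q\lambda_t+A\nu\lambda_t^{1-p})\,w_{t,b}^{-1/q}-r_{t,b},\\
\E_t\Big[p\lambda_t\sum_aw_{t,a}^{1/p}Y^+_{t,a}\Big]&\le(p\lambda_t+B\nu\lambda_t^{1-p})\,\Sigma_t+\sum_aw_{t,a}r_{t,a}.
\end{align*}
Adding these, we obtain
\[
g_{t,b}+\E_t[V_{t,b}]-V_{t-1,b}\le(q\lambda_t+A\nu\lambda_t^{1-p})\,w_{t,b}^{-1/q}+(p\lambda_t+B\nu\lambda_t^{1-p})\,\Sigma_t-V_{t-1,b}.
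\]
The first term on the right equals $U_{t-1,b}-u_t$, and $V_{t-1,b}-U_{t-1,b}$ is the same for all $b$. So the right side does not depend on $b$, and it equals its average under $w_t$. By $p+q=pq$ and \eqref{eq:rec}, this average is $pq\lambda_{t-1}\Sigma_t-\sum_bw_{t,b}V_{t-1,b}$. It is nonpositive by \eqref{eq:inv}. Summing over $t$ and using $V_{T,b}\ge0$, we get
\[
\E[\R_T(b)]=\E\sum_tg_{t,b}\le V_{0,b}=\big(\kappa(1/p)\nu z_0\big)^{1/p}(pK)^{1/q},
\]
with $z_0$ as in \eqref{eq:scales}. Bernoulli's inequality gives $z_{t-1}\ge z_t+1$, so $z_t\ge T-t+1$. Also $z_{t-1}\le z_te^{1/z_t}\le z_t+1+1/z_t$. Hence $z_0\le1+T+\sum_{j=1}^T1/j\le T+2+\ln T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Every stochastic environment is also adversarial, so $\mathcal V^{\rm sto}_\delta\le\mathcal V^{\rm adv}_\delta$ and $\mathcal V^{\rm sto}\le\mathcal V^{\rm adv}$.

For (i), apply Theorem~\ref{thm:uphp} with $\eta=\sqrt{\ln K/L}\to0$. Then $\Lambda=(1+o(1))L$ and $\zeta\to0$. The last term of the bound, divided by $\Gamma L^{1/q}$, is $O\big((L/T)^{1/p-1/2}\big)$. This tends to zero because $p<2$. Hence $\mathcal V_\delta^{\rm adv}\le(1+o(1))\Gamma L^{1/q}$, and Theorem~\ref{thm:lowhp} gives the matching lower bound.

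Part (ii) follows from Theorems~\ref{thm:lowexp} and~\ref{thm:upexp}, since $\sqrt2/(1-e^{-1})<2.24$.
\end{proof}

\end{document}
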